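# Half-Rectified Networks Are Asymptotically Connected without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Freeman and Bruna proved that the level sets of a single-hidden-layer ReLU network become connected as its width $m$ grows, up to an energy gap $O(m^{-1/n})$ in input dimension $n$. Their argument uses an $\ell_1$ penalty to bound the output weights, and it gives nothing when the penalty is removed.

We prove that the penalty is unnecessary for a large class of inputs, including all log-concave ones, with or without biases. If $l$ units suffice to reach an energy level, then any two networks of width $m$ below that level are joined by a path on which the excess energy grows by a factor of at most $1+l\,m^{-1+o(1)}$. The bound does not depend on the target, the size of the weights or the strength of the penalty, which may be zero. The exponent of $m$ is optimal. Some condition on the inputs is necessary: we construct one fixed distribution, labelled by a single unit, whose unregularized energy gap does not tend to zero.

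## 1 Introduction

Independently trained neural networks can usually be joined by paths of low loss [7, 9, 10]. Freeman and Bruna [9, Theorem 2.4 and Corollary 2.5] gave an explanation that applies to the population risk and to arbitrary endpoints. They consider one hidden layer, with first-layer weights in the unit ball and a penalty $\kappa\|\beta\|_1$ on the output weights. Nearly parallel units are merged, and the units so freed carry a good reference network. The resulting energy gap is $O(m^{-1/n})$. Baturin [4] recently developed this mechanism for convex Lipschitz losses, obtaining $O(m^{-1/(n-1)})$ at a fixed level and $O(m^{-1/(n+1)})$ near the optimum.

In both works the cost of merging is controlled by the estimate $\|\beta\|_1=O(1/\kappa)$. At $\kappa=0$ there is no such estimate. A network of small risk can be made of enormous units that almost cancel, and merging two of them can destroy it.

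Other results avoid this difficulty by restricting the question. Exact connectivity of the empirical risk is known, with or without a penalty, when the width exceeds the number of samples [13, 17, 22]. These statements have no population limit. Low barriers are also known between dropout-stable networks [14] and between outputs of stochastic gradient descent [20]. For the unregularized population risk, Venturi, Bandeira and Bruna [22] find descending paths from random initializations. They also construct bad valleys at every width, using a distribution that depends on the width. Spurious local minima occur even for Gaussian inputs [19]. To our knowledge, it has remained open whether the unregularized level sets of a fixed non-degenerate problem become connected, even in the Gaussian case.

We answer this question positively for regular inputs and negatively in general. The positive result replaces the compressibility terms and the $\kappa$-dependent constant of [9] by an explicit relative error. For these inputs it also improves the rate $m^{-1/n}$ to $m^{-1+o(1)}$ at every fixed $\kappa>0$. We keep the plan of [9], which is to prune and then interpolate the output layer. The new ingredient is a pruning inequality that involves only the $L^2$ norm of the function computed by the network.

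Section 2 states the results and Section 3 discusses their limits. All proofs are in the appendix.

## 2 Topology of Level Sets

Let $(X,Y)\sim P$ take values in $\mathbb R^n\times\mathbb R$, with $n\ge2$ and finite second moments. Write $\|f\|^2=\mathbb E f(X)^2$, $\Sigma_X=\mathbb E XX^T$ and $\rho(z)=\max(0,z)$. A network of width $m$ has parameters $\theta=(W,\beta)$, where the rows of $W$ satisfy $|w_i|\le1$. Its output and its energy are

$$\Phi(x;\theta)=\sum_{i=1}^m\beta_i\rho(w_i\cdot x),\qquad F(\theta)=\mathbb E|\Phi(X;\theta)-Y|^2+\kappa\|\beta\|_1 .$$

This is the model of [9], except that we allow every $\kappa\ge0$. Biases correspond to inputs of the form $X=(\xi,1)$.

### 2.1 The energy gap

Let $\Omega(\lambda)=\{\theta:F(\theta)\le\lambda\}$ be the level set at width $m$. The *energy gap* $\epsilon_m(\kappa)$ is the infimum of those $\epsilon\ge0$ such that, for every $\lambda$, any two points of $\Omega(\lambda)$ are joined by a path in $\Omega(\lambda+\epsilon)$.

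We denote by $e(l)$ the infimum of $F$ at width $l$, and set $e_\infty=\inf_l e(l)$. Since $F$ is convex in $\beta$, the set $\Omega(\lambda)$ is path-connected for $\lambda\ge\mathbb EY^2$: one can shrink $\beta$ to zero and then move $W$ freely.

### 2.2 Unregularized models can remain disconnected

The conclusion of [9] does not extend to $\kappa=0$ for all distributions.

**Proposition 2.1.** *There are a constant $c>0$ and a distribution $P$ with $X=(\xi,1)\in\mathbb R^9$ such that all moments of $X$ are finite, $Y$ is the output of a single ReLU unit, and the following holds. For $\kappa=0$ and every $m$ divisible by $4$, there are two networks of width $m$ and energy zero that are not connected in $\Omega(c)$.*

Unlike the examples in [9, 22], this distribution is fixed before the width is chosen. One of the two networks is a chain of rigid blocks. Each block has twice the amplitude of the previous one, so even very rare inputs hold it in place.

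### 2.3 Preliminaries

We therefore assume one of the following two conditions, for some $K_0\ge1$. Neither involves $Y$.

**(A1)** The measure $A\mapsto\mathbb E\big[|X|^2\mathbf 1\{X/|X|\in A\}\big]$ on the unit sphere has a density with values in $[a_0,K_0a_0]$, for some $a_0>0$.

**(A2)** $X=\xi$ or $X=(\xi,1)$, where $\xi$ has a density between $p$ and $K_0p$ for some log-concave function $p$.

Condition (A1) holds for every finite mixture of non-degenerate Gaussians, without biases. Condition (A2) allows biases. It covers Gaussians with any non-singular covariance, and every density that is bounded above and below on a convex body and vanishes outside it.

We set $\eta=0$ under (A1), and fix an arbitrary $\eta\in(0,1)$ under (A2).

**Proposition 2.2.** *Assume (A1) or (A2). There is a constant $C_0=C_0(n,K_0,\eta)$ with the following property. Let $h=\sum_{i=1}^Mh_i$, where $M\ge C_0$ and the units $h_i(x)=\beta_i\rho(w_i\cdot x)$ are arbitrary. Let $J$ be a set of at most $M/C_0$ indices, and let $L$ be a linear form on $\mathbb R^M$. Then some $t\in[-1,1]^M$ satisfies*

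$$t|_J=0,\qquad \min_it_i=-1,\qquad L(t)=0,\qquad \Big\|\sum_it_ih_i\Big\|^2\le \frac{C_0M^{\eta}}{M}\,\|h\|^2 .$$

Multiplying each $\beta_i$ by $1+t_i$ thus deletes a unit at a small relative cost. Bernstein inequalities for ReLU features, such as those in [15], depend on the separation between the units. Here no separation is assumed, and the Gram matrix may be arbitrarily ill-conditioned.

The proof uses a minimum spanning tree to find a linear number of small isolated groups of units. Away from its hyperplanes, a group acts only through the vector $\sum\beta_iw_i$. We rescale $n+1$ neighbouring groups so that the changes in these vectors cancel. Test functions with disjoint supports in weight space then show that the remaining costs add up to $O(M^\eta\|h\|^2)$.

### 2.4 Main result

**Theorem 2.3.** *Assume (A1) or (A2). There is a constant $C=C(n,K_0,\eta)$ such that the following holds with $\Gamma_m=Cm^\eta$, for every target $Y$ and every $\kappa\ge0$. Let $1\le l\le m/\Gamma_m$, and suppose that some network of width $l$ has energy at most $\lambda$. Then any $\theta^A,\theta^B\in\Omega(\lambda)$ are joined by a path $\gamma$ made of nine line segments, along which*

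$$F(\gamma(t))-e_\infty\ \le\ \Big(1+\Gamma_m\frac lm\Big)(\lambda-e_\infty).\tag{1}$$

The bound depends on the endpoints only through their energy level. It is also relative, so noise in the labels does not contribute to it. Every fixed level $\lambda>e_\infty$ is reached by some finite $l$, so the gap at that level is $O(m^{\eta-1})$ for every square-integrable target. The next result treats all levels at once.

**Corollary 2.4.** *Assume (A1) or (A2).*

1. *For every target, $\sup_{\kappa\ge0}\epsilon_m(\kappa)\to0$ as $m\to\infty$.*
2. *Suppose that $\mathbb E[Y|X]=\int\rho(w\cdot X)\,d\mu(w)$ for a signed measure $\mu$ on the unit sphere of total variation at most $R$. Then, for all $m$ and all $\kappa\ge0$,*
$$\epsilon_m(\kappa)\le\frac{4\Gamma_m}{m}\big(\mathbb EY^2+R^2\|\Sigma_X\|\big).$$
*For an arbitrary target and $\kappa>0$, the same bound holds with $R=\mathbb EY^2/\kappa$.*

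The power of $m$ in (1) cannot be improved, even for an input that satisfies both conditions.

**Proposition 2.5.** *Let $X\sim\mathcal N(0,I_2)$ and $\kappa=0$. There is $c>0$ such that for every $m\ge5$ some target has the following properties: $e_\infty=0$, a network of width $5$ has energy at most $1$, and two points of $\Omega(1)$ are not connected in $\Omega(1+c/m)$.*

## 3 Discussion

Asymptotic connectivity can come either from a penalty, as in [9], or from regularity of the inputs, as in Theorem 2.3. Proposition 2.1 shows that it can fail when both are absent. For fixed $\kappa>0$, the results of [4, 9] cover inputs that ours do not, such as empirical measures. Several questions remain.

- *Dependence on the dimension.* Our exponent does not depend on $n$, but the constant given by our proof grows at least exponentially with it.
- *The exact factor.* We do not know whether $m^\eta$ is needed under (A2), or whether the linear dependence on $l$ is needed.
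- *Other losses and deeper networks.* The proof uses the square loss and the fact that each unit is singular along a single hyperplane.

## A Proofs

### A.1 Proof of Proposition 2.1

In this proof all constants are absolute.

**The distribution.** Write $x=(y,z)\in\mathbb R^4\times\mathbb R^5$ and $z(t)=(t^4,t^3,t^2,t,1)$. Let $U$ be the linear map that fixes $y$ and sends $z(t)$ to $z(t+3)$. It satisfies $\|U^j\|\le C(1+|j|)^4$ for $j\in\mathbb Z$.

For $b\in\{0,1\}$ and $1\le i\le4$, define a linear form $\ell_i^b$ on $\mathbb R^9$ by

$$\ell_i^b(y,z(t))=y_i-2(t-b)^2(t-c_i^b)^2,$$

where $c_4^0=c_4^1=-1$, $c_1^0=2$, and $c_i^b=b$ in all other cases. Put

$$g^b=\rho(\ell^b_1)+\rho(\ell^b_2)+\rho(\ell^b_3)-\rho(\ell^b_4),\qquad x_*=\big((1,1,1,\tfrac12),z(-1)\big).$$

For nonempty $S\subset\{1,2,3\}$, let $x_S^b=(y,z(b))$, where $y_4=1$, $y_i=1/|S|$ for $i\in S$, and $y_i=-1$ otherwise. This point lies in the kernel of $\ell_S^b=\sum_{i\in S}\ell_i^b-\ell_4^b$. Choose eight linearly independent points of that kernel, close to $x_S^b$ and with last coordinate $1$. Let $Z^b$ collect these points over all $S$, and let $Z=Z^0\cup Z^1\cup\{x_*\}$.

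At a point $U^jx_*$ or $U^jx_S^{b'}$, the form $\ell_i^b$ equals $y_i$ if $t\in\{b,c_i^b\}$. Otherwise it is at most $-c(1+|j|)^4$. If the points of $Z$ are chosen close enough, these signs persist, and for some $\mu>0$,

$$|\ell_i^b(U^jx)|\ge\mu|U^jx|\qquad(x\in Z,\ j\in\mathbb Z).\tag{2}$$

Among the points $U^jx$, the units of $g^b$ are therefore active only in three places:

- on the points of $Z^b$ near $x_S^b$, where the units in $S\cup\{4\}$ are active and $g^b=0$;
- at $x_*$, where unit $4$ is active and $g^b=-1/2$;
- if $b=0$, at $Ux_*$, where unit $1$ is active and $g^0=1$.

Let $X=U^jx$, with $x$ uniform on $Z$ and, independently, $j\ge0$ drawn with probability $2^{-j-1}$. Let $Y=-\frac12\mathbf 1\{X=x_*\}$. All moments of $X$ are finite, and $Y=-\rho(-z_4-z_5/2)$ almost surely.

**The network.** Let $m=4(k+1)$. Put $b(j)=0$ for $j<k$ and $b(k)=1$. By the list above, the network

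$$f_k=\sum_{j=0}^k2^j\,g^{b(j)}\circ U^{-j}$$

has energy zero.

Consider a path that starts at $f_k$ and stays in $\Omega(\delta^2)$. Along it, the error at $U^jx$ is at most $C\delta2^{j/2}$. If unit $i$ of block $j$ has current parameters $(w,\beta)$, define the linear form

$$v_{j,i}(x)=2^{-j}|\beta|\,w\cdot U^jx-\ell_i^{b(j)}(x).$$

These forms vary continuously and are initially zero. Suppose that at some time all of them have norm at most $\mu/2$, and that this has held since the start. Then no output weight has changed sign and, by (2), no activation on the data has changed. Hence

$$\Big|\sum_{i\in S}v_{j,i}(x)-v_{j,4}(x)\Big|\le C\delta2^{-j/2}\tag{3}$$

for every $S$ and each of the eight points $x$ near $x_S^{b(j)}$.

We compute the kernel of the linear system on the left of (3), dropping the indices $j$ and $b$. In the kernel, $v_S=\sum_{i\in S}v_i-v_4$ equals $a_S\ell_S$ for some scalar $a_S$. The forms $\ell_1,\dots,\ell_4$ are independent, so the identity $v_{\{1,2\}}+v_{\{1,3\}}=v_{\{1\}}+v_{\{1,2,3\}}$ forces the four corresponding scalars to be equal. By symmetry all the $a_S$ equal one number $a$, and then $v_i=a\ell_i$ for every $i$.

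It follows from (3) that $v_{j,i}=a_j\ell_i^{b(j)}+O(\delta2^{-j/2})$ for some scalars $a_j$. The errors at $x_*$ and at $U^jx_*$ now give

$$|a_0|\le C\delta,\qquad |a_j-a_{j-1}|\le C\delta2^{-j/2}\quad(1\le j\le k).$$

Summing over $j$, we find that every $v_{j,i}$ has norm at most $C\delta$, with $C$ independent of $k$. Fix $\delta$ with $C\delta<\mu/2$. By continuity, the norms then never reach $\mu/2$, so no output weight vanishes along the path. In particular, the path cannot reach the one-unit representation of $Y$ padded with zero weights. $\square$

### A.2 Proof of Proposition 2.2

The constants $c,C>0$ depend only on $n,K_0,\eta$, and $\asymp$ denotes equality up to such constants. Let $\mathbb S$ be the unit sphere and $\|\cdot\|_D$ the $L^2$ norm on $D\subset\mathbb S$. We use the nested caps

$$D_k=\big\{(y,1)/|(y,1)|:\ y\in\mathbb R^{n-1},\ |y|<k/3\big\},\qquad k=1,2,3.$$

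Since $\rho(z)=(z+|z|)/2$, we study in Steps 1–3 functions of the form

$$h(x)=u_0\cdot x+\sum_{i=1}^M\beta_i|w_i\cdot x|,\tag{4}$$

where the $w_i$ are pairwise non-parallel unit vectors. The units carry the metric $d_0(i,j)=\min_\pm|w_i\pm w_j|$. The signs of the $w_i$ are free. Within a set of diameter at most $1/2$, we choose them so that $d_0$ is the Euclidean distance.

#### Step 1. Clusters

Let $v$ be such a set of units, equipped with a scale $r_v\in(0,1]$. Let $w_v$ be the normal of one of its members, and put

$$h_v=\sum_{i\in v}\beta_i|w_i\cdot x|,\qquad u_v=\sum_{i\in v}\beta_iw_i,\qquad E_v=r_v^{3/2}|u_v\cdot w_v|+r_v^{1/2}|u_v^\perp|,$$

where $u_v^\perp$ is the component of $u_v$ orthogonal to $w_v$.

Write $\Psi_w[u](x)=(u\cdot x)\operatorname{sign}(w\cdot x)$. If $|w-w_v|\le Kr_v$ with $K\ge1$, then

$$\|\Psi_{w_v}[u_v]-\Psi_w[u_v]\|_{\mathbb S}\le CK^{3/2}E_v.\tag{5}$$

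Indeed, the difference is supported in $\{|w_v\cdot x|\le Kr_v\}$. This set has measure at most $CKr_v$, and on it $|u_v\cdot x|\le Kr_v|u_v\cdot w_v|+|u_v^\perp|$.

Given any metric on the units, call $B$ a *cluster at scale $r$* if $B$ is connected by steps of length at most $r$ and lies at distance at least $r$ from all other units. We use the cut property of minimum spanning trees: the distance from a set to its complement is the length of the shortest tree edge leaving it.

If $|B|\ge2$, delete a longest edge from a minimum spanning tree of $B$. Its length $r'$ is at most $r$, and the two parts are clusters at scale $r'$. Repeating this gives a binary tree $\mathcal T(B)$ of $2|B|-1$ clusters $v$, each with a scale $r_v$. The parent $\hat v$ of $v$ has diameter at most $|B|r_v$.

The vectors $u_v$ are additive, and $\Psi_{w_i}[\beta_iw_i]=\beta_i|w_i\cdot x|$. So for any unit vector $w$, with the convention $w_{\hat B}=w$,

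$$h_B-\Psi_w[u_B]=\sum_{v\in\mathcal T(B)}\big(\Psi_{w_v}[u_v]-\Psi_{w_{\hat v}}[u_v]\big).\tag{6}$$

#### Step 2. Extension from a cap with a polynomial loss

**Lemma A.1.** *There is an even function $\tilde h$ with $\tilde h=h$ on $D_2$ and $\|\tilde h\|_{\mathbb S}\le CM^8\|h\|_{D_3}$. It is the sum of some of the terms $\beta_i|w_i\cdot x|$, including all those whose hyperplane meets $D_2$, and of $n$ terms of the same form whose hyperplanes miss $D_3$.*

*Proof.* Let $r_*=c/M$ with $c$ small. Form the connected components of the units under steps of $d_0$-length at most $r_*$. Keep those that contain a unit whose hyperplane meets $D_2$. They are clusters at scale $r_*$. We claim that every node $v$ of their trees satisfies

$$E_v\le CM^5\|h\|_{D_3}.\tag{7}$$

Write $w=w_v$ and $r=r_v$. The hyperplane $w^\perp$ passes within $Mr_*$ of $D_2$. Hence there is a ball $\mathcal U\subset w^\perp$, of fixed radius $c_0$, such that all points $y+zw$ with $y\in\mathcal U$ and $|z|\le c_0$ lie in the cone over $D_3$ and have norm in $[1/2,2]$. With $g_y(z)=h(y+zw)$, homogeneity gives

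$$\int_{\mathcal U}\|g_y\|_{L^2(-c_0,c_0)}^2\,dy\le C\|h\|_{D_3}^2.$$

Moreover $g_y''=2\sum_i\beta_i|w_i\cdot w|\,\delta_{z_i}$, where $z_i=-(w_i\cdot y)/(w_i\cdot w)$ and terms with $w_i\cdot w=0$ are omitted. For $i\in v$ we have $w_i\cdot w\ge1/2$ and $|z_i|\le4Mr$.

For $i\in v$ and $j\notin v$,

$$(w_j\cdot w)(z_i-z_j)=\Big(w_j-\frac{w_j\cdot w}{w_i\cdot w}\,w_i\Big)\cdot y.$$

The vector in parentheses lies in $w^\perp$, and its norm is at least $\operatorname{dist}(w_j,\mathbb Rw_i)\ge r/\sqrt2$. Put $\varepsilon=cr/M^2$ with $c$ small. A union bound over the pairs gives a set $\mathcal U'\subset\mathcal U$, of at least half the measure, on which $|z_i-z_j|\ge\varepsilon$ for all such pairs.

Fix $y\in\mathcal U'$. Choose a smooth $\zeta$ that equals $1$ at the points $z_i$, $i\in v$, is supported within $\varepsilon/2$ of them, and satisfies $|\zeta^{(k)}|\le C\varepsilon^{-k}$ for $k\le2$. For $z_0\in\{0,r\}$,

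$$\int g_y''(z)\,\zeta(z)(z_0-z)\,dz=2\,u_v\cdot(y+z_0w).$$

The second derivative of $\zeta(z)(z_0-z)$ is bounded by $CM^5/r$. It is supported in a subset of $(-c_0,c_0)$ of length at most $r$. Integrating by parts twice gives

$$r^{1/2}|u_v\cdot(y+z_0w)|\le CM^5\|g_y\|_{L^2(-c_0,c_0)}.$$

Square this and integrate over $\mathcal U'$. Since $\int_{\mathcal U'}(u_v\cdot y)^2dy\ge c|u_v^\perp|^2$, the choice $z_0=0$ bounds $r^{1/2}|u_v^\perp|$. The difference between the two choices bounds $r^{3/2}|u_v\cdot w|$. This proves (7).

Let $h'$ be the sum of $h_B$ over the components kept. We have $\|\Psi_{w_B}[u_B]\|_{\mathbb S}\le C|u_B|\le CM^{3/2}E_B$, and there are at most $2M$ nodes in all. So (5), (6) and (7) give $\|h'\|_{\mathbb S}\le CM^8\|h\|_{D_3}$.

On $D_2$ the difference $h-h'$ is linear, and its norm obeys the same bound. Expand it as $\sum_kc_k\,\nu_k\cdot x$ in a fixed basis of unit vectors with $\nu_k\cdot x>0$ on $D_3$. Then $\tilde h=h'+\sum_kc_k|\nu_k\cdot x|$ has the required properties. $\square$

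#### Step 3. Summing over disjoint clusters

**Lemma A.2.** *For each $K\ge1$ there are $\bar r>0$ and $C$, depending also on $K$, with the following property. Let $\mathcal V$ be a family of disjoint sets of units such that, in the metric $d_0$,*

$$|v|\le K,\qquad r_v\le\bar r,\qquad\operatorname{diam}v\le Kr_v,\qquad d_0(v,v^c)\ge r_v/K\qquad(v\in\mathcal V).$$

*(i) We have $\sum_vE_v^2\le C\|h\|_{\mathbb S}^2$.*

*(ii) If $\eta>0$ and every $w_v^\perp$ meets $D_1$, then $\sum_vE_v^2\le CM^\eta\|h\|_{D_3}^2$.*

*Proof.* Let $s=(n+2)/2$. The cosine transform $\mathcal C\psi(\omega)=\int_{\mathbb S}|\omega\cdot x|\psi(x)\,dx$ multiplies spherical harmonics of even degree $k$ by a nonzero number of modulus $\asymp(1+k)^{-s}$. It is therefore an isomorphism from the even functions in $L^2(\mathbb S)$ onto those in $H^s(\mathbb S)$, and its inverse preserves smoothness. See [11, 21], and [1] for its use with ReLU networks. We need two further facts about $H^s$.

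First, functions with disjoint supports satisfy

$$\Big\|\sum_v\phi_v\Big\|_{H^s}^2\le C\sum_v\|\phi_v\|_{H^s}^2.\tag{8}$$

This is clear for integer $s$. Otherwise use the Sobolev–Slobodeckij norm in local coordinates: at each pair of points in its double integral, at most two of the functions contribute.

Second, let $\phi$ be supported in a set of measure at most $Cr^{n-1}$, with $|\nabla^k\phi|\le Ar^{3/2}\delta^{-k}$ for $0\le k\le n$ and some $\delta\le1$. Interpolation between $L^2$ and $H^n$ gives

$$\|\phi\|_{H^s}\le CA(r/\delta)^s.\tag{9}$$

*Part (i).* Fix $v$, and write $w=w_v$ and $r=r_v$. Choose $z=\pm r^{3/2}w+r^{1/2}\nu$, with $\nu\perp w$ a unit vector, so that $z\cdot u_v=E_v$. Let $\chi$ be a smooth function on $\mathbb S$ that equals $1$ at the normals of $v$, is supported within $r/(4K)$ of them, and satisfies $|\nabla^k\chi|\le C_kr^{-k}$. Let $\phi_v^0$ be the even extension of $\chi(\omega)\,z\cdot\omega$.

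Then $|\nabla^k\phi_v^0|\le C_kr^{3/2-k}$, so $\|\phi_v^0\|_{H^s}\le C$ by (9). Also $\sum_i\beta_i\phi_v^0(w_i)=E_v$, and the supports for different $v$ are disjoint. Put $\psi=\mathcal C^{-1}\sum_vE_v\phi_v^0$. Being even, $\psi$ is orthogonal to the linear term in (4). By (8),

$$\sum_vE_v^2=\int_{\mathbb S}h\psi\le C\|h\|_{\mathbb S}\Big(\sum_vE_v^2\Big)^{1/2}.$$

*Part (ii).* We modify $\phi_v^0$, without changing its values at the $w_i$, so that its inverse transform concentrates on $\pm D_2$. As for ridgelets [6], the concentration comes from vanishing moments.

Let $\Lambda=M^{\eta/(2s)}$, and fix an even integer $N\ge18s/\eta$, so that $\Lambda^N\ge M^9$. Extend $\phi_v^0$ homogeneously with degree one. Choose $x_0\in D_1\cap w^\perp$, and put

$$\tau(\omega)=\frac{\omega\cdot x_0}{\omega\cdot w},\qquad\delta=\frac r{48K^2\Lambda}.$$

The open $\delta$-neighbourhood of $\{\tau(w_i):i\in v\}$ consists of at most $K$ disjoint intervals $I$, each of length at most $2K\delta$. For each $I$, choose $\tau_I\in I$. Choose also $\zeta_I\in C_c^\infty(I)$, equal to $1$ near the points $\tau(w_i)\in I$, with $|\zeta_I^{(k)}|\le C_k\delta^{-k}$. Set $x_I=x_0-\tau_Iw$ and $\sigma=\omega\cdot x_I$. For $\omega\cdot w>0$, define

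$$G_I(\omega)=\zeta_I(\tau(\omega))\,\frac{\sigma^N}{(N-1)!}\int_0^1y^{N-1}\phi_v^0(\omega-y\sigma x_0)\,dy.$$

For unit $\omega$ in the support we have $|\sigma|\le2K\delta$, so $\omega$ lies within $r/(3K)$ of the normals of $v$. Thus $G_I$ extends to an even function, homogeneous of degree $N+1$ and smooth away from the origin.

By Taylor's formula, the factor multiplying $\zeta_I$ is an $N$-fold primitive of $\phi_v^0$ in the direction $x_0$. Hence

$$\phi_v=\sum_I\partial_{x_0}^NG_I$$

agrees with $\phi_v^0$ at every $w_i$. The functions $\phi_v$ still have disjoint supports.

We next estimate derivatives near $\mathbb S$. Since $\tau=\tau_I+\sigma/(\omega\cdot w)$, the product $\zeta_I(\tau)\sigma^N$ equals $\delta^N$ times a function of $(\sigma/\delta,\ \omega\cdot w)$ with bounded derivatives. The derivatives of order $k$ of the integral are at most $C_kr^{3/2-k}$. So an arbitrary derivative of $G_I$ costs a factor $C/\delta$, whereas a derivative along a unit vector $\nu\perp x_I$ leaves $\sigma$ fixed and costs only $C/r$. By (9),

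$$\|\partial_{x_0}^NG_I\|_{H^s}\le C\Lambda^s,\qquad\|\partial_\nu^NG_I\|_{H^s}\le C\Lambda^{s-N}.\tag{10}$$

For smooth even $\psi$, the identity $|t|=\frac2\pi\int_0^\infty(1-\cos yt)\,y^{-2}dy$ gives

$$\mathcal C\psi(\omega)=\frac2\pi\int_{\mathbb R^n}(1-\cos\omega\cdot x)\,\psi(x/|x|)\,|x|^{-n-1}dx.$$

Away from the origin, the Fourier transform of $\mathcal C\psi$ is therefore a fixed nonzero multiple of $\psi(x/|x|)|x|^{-n-1}$. Applying this to the two derivatives of $G_I$, we obtain on $\mathbb S$

$$(\nu\cdot x)^N\,\mathcal C^{-1}(\partial_{x_0}^NG_I)=(x_0\cdot x)^N\,\mathcal C^{-1}(\partial_\nu^NG_I).\tag{11}$$

The point $x_I$ lies within $C\bar r$ of $D_1$. If $\bar r$ is small, each $x\in\mathbb S\setminus\pm D_2$ thus satisfies $|\nu\cdot x|\ge c$ for some $\nu$ in a fixed orthonormal basis of $x_I^\perp$. From (10) and (11),

$$\|\mathcal C^{-1}\phi_v\|_{\mathbb S\setminus\pm D_2}\le C\Lambda^{s-N}.$$

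Now let $\psi=\mathcal C^{-1}\sum_vE_v\phi_v$, and let $\tilde h$ be given by Lemma A.1. For small $\bar r$, every $\omega$ in the support of some $\phi_v$ has a hyperplane that meets $D_2$. Hence $\int_{\mathbb S}\tilde h\psi=\sum_vE_v^2$. Split this integral into $\pm D_2$ and its complement. Using (8) and (10) on the first part, we get

$$\sum_vE_v^2\le C\|h\|_{D_3}\big(\Lambda^s+M^{8+1/2}\Lambda^{s-N}\big)\Big(\sum_vE_v^2\Big)^{1/2}.$$

The sum in the first parentheses is at most $2M^{\eta/2}$. $\square$

#### Step 4. Coordinates adapted to the inputs

Under (A2) it suffices to treat $X=(\xi,1)$ with $\xi$ log-concave. Indeed, networks without biases are a special case, and a bounded density ratio changes norms only by constants. Write the density as $p=\exp(-V)$, with $V$ convex and lower semicontinuous on $\mathbb R^{n-1}$. Its sublevel sets are compact. Let $O$ be the interior of $\{V<\infty\}$.

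Call a unit *trivial* if its hyperplane misses $O\times\{1\}$. Such a unit is almost surely linear. Under (A1), no unit is called trivial.

For an invertible linear map $T_a$, the function $h\circ T_a$ again has the form (4), with unit normals $w_i^a$ proportional to $T_a^Tw_i$. Let $d_a$ be the corresponding metric $d_0$.

**Lemma A.3.** *There is a constant $r_0\in(0,1/4)$ with the following property. Given finitely many nontrivial, pairwise non-parallel units, there are invertible maps $T_a$ and a metric $d$ on the units such that (a) holds. Moreover, for each unit $o$ there are an index $a=a(o)$ and a sign of $w_o^a$ such that (b) and (c) hold. Here $f$ is any measurable, positively $1$-homogeneous function.*

*(a) $\sum_a\|f\circ T_a\|_D^2\le C\|f\|^2$, where $D=\mathbb S$ under (A1) and $D=D_3$ under (A2).*

*(b) If $f\circ T_a$ vanishes on $\{x\in\mathbb S:w_o^a\cdot x<-2r_0\}$, then $\|f\|\le C\|f\circ T_a\|_{\mathbb S}$.*

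*(c) If $d_a(o,i)\le r_0$, then $d(i,j)\asymp d_a(i,j)$ for all $j$. Under (A2), $(w_i^a)^\perp$ also meets $D_1$.*

*Proof.* Under (A1), take the single map $\sqrt{a_0}\,\mathrm{Id}$ and $d=d_0$. Under (A2) we adapt the Macbeath regions used in cap coverings [2, 8], together with the covering argument for slowly varying norms [12].

*Local norms.* For $\xi\in O$, let $\|\cdot\|_\xi$ be the norm with unit ball $\{y:V(\xi\pm y)\le V(\xi)+1\}$. By convexity, $V(\xi+y)-V(\xi)\ge-\|y\|_\xi$ for all $y$, and $V(\xi+y)-V(\xi)\le\|y\|_\xi$ when $\|y\|_\xi\le1$. We claim that

$$\|\xi'-\xi\|_\xi\le\tfrac12\quad\Longrightarrow\quad\tfrac12\|\cdot\|_\xi\le\|\cdot\|_{\xi'}\le4\|\cdot\|_\xi.\tag{12}$$

If $\|y\|_\xi\le1/2$, then $V(\xi'\pm y)\le V(\xi')+3/2$, so $\|y/2\|_{\xi'}\le1$. If $\|y\|_{\xi'}\le1$, then $V(\xi\pm y/2)\le\frac12V(\xi'\pm y)+\frac12V(2\xi-\xi')\le V(\xi)+1$. This proves (12).

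*A base point on each hyperplane.* Let $H$ be an affine hyperplane that meets $O$. Put $V_0=\min_HV$ and $Q=\{V\le V_0+1\}$. The interior of $Q$ meets $H$, so the centroid $\xi_H$ of $Q\cap H$ lies in $O$. Translate $\xi_H$ to the origin.

A convex body in $\mathbb R^k$ with centroid $0$ contains $-1/k$ times itself [5]. In particular $-(Q\cap H)\subset(n-1)(Q\cap H)$. Applying this to a minimizer of $V$ on $H$ gives $V_0\le V(0)\le V_0+1-1/n$.

Let $z\in Q$ be a point farthest from $H$, and let $H^+$ be the closed side of $H$ that does not contain $z$. For $y\in Q\cap H^+$, some point $q=(1-t)y+tz$ with $0\le t\le1/2$ lies in $Q\cap H$. Then $-(1-t)y=tz-q\in nQ$. Hence $\pm y\in2nQ$, and so $\|y\|_0\le2n$.

It follows that $V(y)-V(0)\ge1/n$ when $y\in H^+$ and $\|y\|_0=3n$. By convexity along rays, and the bound $V(y)-V(0)\ge-\|y\|_0$ for smaller $y$,

$$V(y)-V(0)\ge\|y\|_0/(3n^2)-4n\qquad(y\in H^+).$$

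For $y\notin H^+$, let $y^+$ be a nearest point of $H^+$, and let $k=\|y^+-y\|_0$. Apply convexity to

$$\frac{y^+}{1+k}=\frac1{1+k}\,y+\frac k{1+k}\cdot\frac{y^+-y}k.$$

After undoing the translation, we obtain for all $y$

$$V(\xi_H+y)-V(\xi_H)\ge c\|y\|_{\xi_H}-C\operatorname{dist}_{\xi_H}(\xi_H+y,H^+)-C.\tag{13}$$

*The maps.* Go through the base points of the units in any order. Assign $\xi_H$ to an existing centre $\xi_a$ if $\|\xi_H-\xi_a\|_{\xi_a}\le1/(12\sqrt n)$. Otherwise make it a new centre. This defines $a(o)$.

The balls $\{\xi:\|\xi-\xi_a\|_{\xi_a}\le1/2\}$ overlap at most $C$ times. Indeed, by (12), the centres of those that contain a point $\xi$ are $c$-separated and within distance $2$ of $\xi$ in the norm $\|\cdot\|_\xi$.

By John's theorem there is a linear map $B_a$ with $|y|/(2\sqrt n)\le\|B_ay\|_{\xi_a}\le|y|/2$. Use the coordinates $\xi=\xi_a+B_ay$. Let $q_a$ be the density of $y$, and put

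$$\mu_a=q_a(0),\qquad T_a(y,z)=\sqrt{\mu_a}\,(z\xi_a+B_ay,\ z).$$

Then $f(T_a(y,1))^2=\mu_af(\xi,1)^2$, and $q_a\asymp\mu_a$ on $\{|y|\le1\}$. Together with the bounded overlap, this proves (a).

Now let $a=a(o)$. The base point of $o$ satisfies $|y|\le1/6$. Orient $w_o^a$ towards $H^+$. On the cone $\mathcal R=\{w_o^a\cdot x\ge-2r_0|x|\}$, the distance from $y$ to $H^+$ is at most $Cr_0(1+|y|)$. For small $r_0$, (12) and (13) therefore give

$$q_a(y)\le C\mu_a\exp(-c|y|)\le C\mu_a(1+|y|^2)^{-(n+2)/2}\qquad\text{when }(y,1)\in\mathcal R.\tag{14}$$

For $1$-homogeneous $g$, the integral of $g(y,1)^2(1+|y|^2)^{-(n+2)/2}$ equals the integral of $g^2$ over the upper hemisphere. This proves (b).

*The metric.* Let $\mathcal S_i$ be the event that the hyperplane of unit $i$ separates two independent inputs. Define

$$d(i,j)=\Pr(\mathcal S_i\triangle\mathcal S_j)/\Pr(\mathcal S_i\cup\mathcal S_j).$$

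This ratio satisfies the triangle inequality [16]. Let $\pi_i$ be the smaller of the probabilities of the two signs of $w_i\cdot X$. Define $\pi_{ij}$ in the same way for $(w_i\cdot X)(w_j\cdot X)$. Then $\Pr(\mathcal S_i)=2\pi_i(1-\pi_i)$ and $\Pr(\mathcal S_i\triangle\mathcal S_j)=2\pi_{ij}(1-\pi_{ij})$, so

$$d(i,j)\asymp\min(1,\pi_{ij}/\pi_i).\tag{15}$$

Suppose that $d_a(o,i)\le r_0$. For small $r_0$, the hyperplane $(w_i^a)^\perp$ meets $D_1$, so $\pi_i\ge c\mu_a$. One of its sides lies in $\mathcal R$, so $\pi_i\le C\mu_a$ by (14).

Each of the two sign regions of $(w_i^a\cdot x)(w_j^a\cdot x)$ contains a set

$$\{x:\ 0<-(w_i^a\cdot x)/(\nu\cdot x)<d_a(i,j)/2\}$$

for some unit vector $\nu\perp w_i^a$. This set meets $D_3$ in measure at least $c\,d_a(i,j)$, so $\pi_{ij}\ge c\mu_ad_a(i,j)$. If $d_a(i,j)\le r_0$, one of the two regions lies in $\{|w_i^a\cdot x|\le d_a(i,j)|x|\}\subset\mathcal R$, and (14) gives $\pi_{ij}\le C\mu_ad_a(i,j)$. If $d_a(i,j)>r_0$, we simply use $d\le1$. With (15), this proves (c). $\square$

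#### Step 5. Choosing the units

The set of vectors $t$ allowed by the first three conditions of the proposition is compact, and both sides of its inequality are continuous in the weights. We may therefore assume that the $w_i$ are nonzero and pairwise non-parallel.

Call $t\in\mathbb R^M$ a *move* if $\|t\|_\infty=1$ and $t|_J=0$. Its *cost* is $\min_u\|\sum_it_ih_i-u\cdot x\|^2$. It suffices to find $n+2$ moves with disjoint supports, each of cost at most $CM^{\eta-1}\|h\|^2$. Indeed, some nonzero combination of them cancels the corresponding vectors $u$ and lies in the kernel of $L$, since these are $n+1$ linear conditions. We normalize it to have sup norm $1$, and change its sign if necessary.

A trivial unit outside $J$ gives a move of cost zero. So we may assume that there are at most $n+1$ such units. Absorb all trivial units into the linear term of (4). If $C_0$ is large, at least $M/2$ units remain. Apply Lemma A.3 to them, and take a minimum spanning tree for $d$.

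*Cutting the tree.* Let $k=2^{n+4}$. We partition the edges into subtrees, called pieces, each with at least $k$ and fewer than $3k$ edges. To do so, root the tree and take a deepest vertex with at least $k$ edges below it. Each of its branches has at most $k$ edges, so some of these branches together have at least $k$ and fewer than $2k$ edges. Detach them as a piece, and repeat. When fewer than $k$ edges remain, add them to the last piece.

There are $q\ge cM$ pieces, and $q\ge|J|$ if $C_0$ is large. Mark a vertex if it belongs to $J$ or to several pieces. The vertex counts of the pieces add up to the total number of vertices plus $q-1$. So shared vertices have at most $2q$ incidences with pieces, and marked vertices have at most $3q$. Hence at least $q/4$ pieces contain at most three marked vertices. We construct a move in each of them.

*A move in one piece.* Delete a longest edge of the piece. Set aside the part with fewer vertices, breaking ties arbitrarily, and repeat on the other part. This can be done $n+4$ times. Let $A_1,\dots,A_{n+4}$ be the parts set aside, and let $r^{(1)}\ge\dots\ge r^{(n+4)}$ be the lengths of the deleted edges. Retain $n+1$ of these parts that contain no marked vertex.

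Every tree edge leaving a retained $A_j$ belongs to the piece and was deleted no later than step $j$. By the cut property, $A_j$ is a cluster at scale $r^{(j)}$. Let $r_1>0$ be a small constant, fixed below. There are two cases.

- *Case 1: every retained scale is at most $r_1$.* Let $o$ be a vertex of the part left after the last step. Each retained $A_j$ lies within $3kr^{(j)}$ of $o$. We select these $n+1$ clusters.
- *Case 2: some retained $A_j$ has scale greater than $r_1$.* Let $B$ be a connected component of $A_j$ under steps of length at most $r_1$. It is a cluster at scale $r_1$. We select $B$ alone, and take $o\in B$.

In both cases we work in the coordinates $T_a$, with $a=a(o)$. Let $\mathcal N$ be the set of nodes in the trees $\mathcal T(\cdot)$ of the selected clusters. It has at most $6k$ elements.

For small $r_1$, Lemma A.3(c) with $i=o$ shows that all selected units lie within $d_a$-distance $r_0$ of $o$. Orient their normals towards $w_o^a$. Part (c) now applies to each of these units. Hence every $v\in\mathcal N$ satisfies the size, diameter and separation conditions of Lemma A.2 in the metric $d_a$, with a constant $K$ independent of $r_1$. We fix $r_1$ so that also $r_1\le\bar r$.

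In Case 1, choose numbers $c_j$ with $\max|c_j|=1$ and $\sum c_ju_{A_j}=0$. Take the move $t=\sum c_j\mathbf 1_{A_j}$, and put

$$g=\sum_jc_jh_{A_j}=\sum_jc_j\big(h_{A_j}-\Psi_{w_o^a}[u_{A_j}]\big).$$

In Case 2, take $t=\mathbf 1_B$ and put $g=h_B+u_B\cdot x$. Here $|u_B|\le r_1^{-3/2}E_B$.

In either case, $g$ differs from $(\sum_it_ih_i)\circ T_a$ by a linear function, and it vanishes on $\{x\in\mathbb S:w_o^a\cdot x<-r_0\}$. By (5) and (6), $\|g\|_{\mathbb S}\le C\sum_{v\in\mathcal N}E_v$. Lemma A.3(b) then shows that the cost of the move is at most $C\sum_{v\in\mathcal N}E_v^2$.

*Summing the costs.* The moves have disjoint supports, because they use only unmarked vertices. Group all their nodes by the index $a$ and by cardinality. For each $a$ there are at most $3k$ groups, and the nodes within a group are disjoint. Apply Lemma A.2 to each group, using part (i) under (A1) and part (ii) under (A2). By Lemma A.3(a), the total cost is at most

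$$CM^\eta\sum_a\|h\circ T_a\|_D^2\le CM^\eta\|h\|^2.$$

There are at least $cM$ moves, so at least half of them cost at most $CM^{\eta-1}\|h\|^2$. For large $C_0$ this provides the required $n+2$ moves. $\square$

### A.3 Proof of Theorem 2.3

Let $\theta^*$ have width $l$, energy at most $\lambda$, and output $g$.

**Removing one unit.** Let $\theta$ have width $m$ and more than $m-2l$ nonzero output weights. Write its output as $f=\sum_if_i$, summing over those units. The function $(f+g)/2$ is computed by a network of width $m+l$ whose energy is

$$\tfrac12F(\theta)+\tfrac12F(\theta^*)-\tfrac14\|f-g\|^2.$$

This energy is at least $e_\infty$. Hence $\|f-g\|^2\le4\Delta$, where $\Delta=\max(F(\theta),\lambda)-e_\infty$.

Apply Proposition 2.2 to $h=f-g$. Let $J$ index the units of $g$, and let

$$L(t)=2\,\mathbb E\Big[(f(X)-Y)\sum_it_if_i(X)\Big]+\kappa\sum_it_i|\beta_i|.$$

If the constant in $\Gamma_m$ is large, the condition $1\le l\le m/\Gamma_m$ ensures that $m/2\le M\le2m$, $M\ge C_0$ and $|J|\le M/C_0$.

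Replace $\beta_i$ by $(1+t_i)\beta_i$, and call the result $\theta'$. At least one more weight is now zero. Since $1+t_i\ge0$, the penalty is affine in $t$, and

$$F(\theta')=F(\theta)+L(t)+\Big\|\sum_it_if_i\Big\|^2\le F(\theta)+8C_0m^{\eta-1}\Delta.$$

Thus $\Delta$ grows by a factor of at most $1+8C_0m^{\eta-1}$.

Take $\Gamma_m\ge32C_0m^\eta$. Since $\exp(x/2)\le1+x$ on $[0,1]$, at most $2l$ such steps multiply $\Delta$ by at most $1+\Gamma_ml/m$. Starting from the two endpoints, we obtain $(W^A,\tilde\beta^A)$ and $(W^B,\tilde\beta^B)$. Both satisfy the bound (1), and each has at least $2l$ zero output weights.

**The path.** This part follows the interpolation scheme of [9]; see also [14]. Choose disjoint sets $I_A$ and $I_B$ of size $l$ on which $\tilde\beta^A$ and $\tilde\beta^B$ vanish, respectively. Perform the following linear moves.

1. Move $\beta^A$ to $\tilde\beta^A$.
2. Move the rows in $I_A$ to those of $\theta^*$.
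3. Move $\beta$ to the output weights of $\theta^*$, placed on $I_A$.
4. Move the rows in $I_B$ to those of $\theta^*$, and the rows outside $I_A\cup I_B$ to those of $W^B$.
5. Move $\beta$ to the output weights of $\theta^*$, placed on $I_B$.
6. Move the rows in $I_A$ to those of $W^B$.
7. Move $\beta$ to $\tilde\beta^B$.
8. Move the rows in $I_B$ to those of $W^B$.
9. Move $\beta$ to $\beta^B$.

The even steps move only rows with zero output weight, so they leave $F$ unchanged. On each odd step $F$ is convex and both endpoints satisfy (1). $\square$

### A.4 Proof of Corollary 2.4

*Part 1.* Only levels below $\mathbb EY^2$ matter. Apply Theorem 2.3 at levels just above $\max(\lambda,e(l))$. For $l\le m/\Gamma_m$ this gives

$$\epsilon_m(\kappa)\le e(l)-e_\infty+\Gamma_m\frac lm\,\mathbb EY^2.$$

As functions of $\kappa$, both $e(l)$ and $e_\infty$ are infima of nondecreasing affine functions. They are concave, nondecreasing and upper semicontinuous, hence continuous on $[0,\infty)$. Both equal $\mathbb EY^2$ for $\kappa\ge2(\|\Sigma_X\|\,\mathbb EY^2)^{1/2}$. By Dini's theorem, $e(l)$ decreases to $e_\infty$ uniformly in $\kappa$. Let $m\to\infty$ and then $l\to\infty$.

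*Part 2.* We use Maurey's sampling argument [3, 18]. Draw $l$ units of a network independently, with probabilities $|\beta_i|/\|\beta\|_1$, and give them the weights $\operatorname{sign}(\beta_i)\|\beta\|_1/l$. The penalty is unchanged, and the expected risk increases by at most $\|\beta\|_1^2\|\Sigma_X\|/l$. The same argument applies to a signed measure.

We claim that $e_\infty$ is approached by networks with $\|\beta\|_1\le R+o(1)$. For $R=\mathbb EY^2/\kappa$, this follows from $\kappa\|\beta\|_1\le F$. In the other case, let $\sigma^2=\mathbb E\operatorname{Var}(Y|X)$. Sampling from $\mu$ gives networks with $\|\beta\|_1\le R$ and energy at most $\sigma^2+\kappa R+o(1)$. This proves the claim for $\kappa=0$. For $\kappa>0$, combine it with $F\ge\sigma^2+\kappa\|\beta\|_1$.

Hence $e(l)-e_\infty\le b/l$, where $b=\mathbb EY^2+R^2\|\Sigma_X\|$. We may assume $b>0$. Given $\lambda\ge e_\infty$, put $\Delta=\max(\lambda-e_\infty,\ 2\Gamma_mb/m)$.

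If $\Delta\ge b$, then $\Omega(e_\infty+\Delta)$ is path-connected. Otherwise $l=\lfloor b/\Delta\rfloor+1$ satisfies $l\le2b/\Delta\le m/\Gamma_m$ and $e(l)<e_\infty+\Delta$, so Theorem 2.3 applies at the level $e_\infty+\Delta$. In both cases we obtain a path of energy at most

$$e_\infty+\Delta+2\Gamma_mb/m\le\lambda+4\Gamma_mb/m.\qquad\square$$

### A.5 Proof of Proposition 2.5

Let $\varphi$ be continuous, piecewise linear and compactly supported, with knots $b_i$ and slope jumps $\gamma_i$. Then $\sum\gamma_i=\sum\gamma_ib_i=0$, and so

$$|x_2|\,\varphi(x_1/x_2)=\sum_i\gamma_i\,\rho(x_1-b_ix_2).$$

Let $f_1$ be the network of this form with knots $b_i=i/m$, $1\le i\le m$. We take $\varphi$ equal to $0$ at the two outer knots and alternately $\pm1$ at the others. Then $\|f_1\|\le1$ and $|\gamma_i|\ge m$.

Let $f_2=|x_1|\varphi_2(x_2/x_1)$, where $\varphi_2$ is of the same kind, with five fixed knots in $[-1/3,1/3]$. Such functions form a space of dimension three. We can therefore choose $f_2$ of norm $1$ so that $f_2\mathbf 1\{x_1>0\}$ is orthogonal to all linear functions. By symmetry, the same holds on $\{x_1<0\}$. A unit $\rho(x_1-bx_2)$ with $|b|\le2$ is linear on each of the two cones that support $f_2$, so it is orthogonal to $f_2$.

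Take $Y=f_1(X)+f_2(X)$. Then $e_\infty=0$, the network $f_1$ has energy $1$, and the network $f_2$, of width five, has energy at most $1$.

Consider a path from $f_1$ to $f_2$ at width $m$. Initially each $w_i$ lies in the open sector of positive multiples of $(1,-b)$ with $|b-b_i|<1/(2m)$. While this holds, the output $f$ is orthogonal to $f_2$, so

$$F=1+\|f-f_1\|^2.$$

The path must therefore leave this region. At the first exit time the identity still holds, and some $w_i$ is zero or lies on a boundary ray of its sector. No unit then has a kink in the sector $\{x_2>0,\ |x_1/x_2-b_i|<1/(3m)\}$, so $f$ is linear there. Since $f_1$ has a slope jump of size at least $m$ at $b_i$,

$$\|f-f_1\|^2\ge c\,m^2\cdot m^{-3}=c/m.$$

Decreasing $c$ gives the statement. $\square$
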